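\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\cvar}{\mathrm{CVaR}}
\newcommand{\GM}{\Gamma_{\mathrm{M}}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{On the Price of Time Consistency for Coherent Risk}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Risk-averse reinforcement learning often replaces the coherent risk of the total cost by a time-consistent surrogate, such as the Markov coherent risk (MCR). The two can agree exactly only for the mean and the maximum. This leaves two quantitative questions: (i) how close to optimal can the policy of a surrogate be, and (ii) which risks admit any policy that remains nearly optimal as the episode unfolds? We answer both for all law-invariant coherent risks. The best approximation ratio that one Markov policy can guarantee from all starting states is exactly the better of the ratios of risk-neutral and worst-case planning. For conditional value-at-risk (CVaR) at level $\alpha$ this is $1/\alpha$, so no time-consistent surrogate improves on ignoring risk. When policies may use the whole history, a finite ratio is possible if and only if the risk is equivalent to an $L^p$ norm. At horizon $H$, the best ratio for CVaR has order $\alpha^{-1+1/H}$, and the MCR at level $\alpha^{1/H}$ attains it. Finally, in discounted problems, a stationary policy tuned to one starting state still loses a factor of order $1/(\alpha\log(2/\alpha))$.
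\end{abstract}

\section{Introduction}
A risk-averse agent would like to minimize a coherent risk \citep{artzner} of its total cost. In a Markov decision process (MDP) this objective is time inconsistent: a plan that is optimal at the start need not be optimal from the states it later visits. A common response is to apply a risk functional one step at a time. The resulting \emph{Markov coherent risk} (MCR) has a Bellman equation \citep{ruszczynski} and a policy gradient \citep{tamar}.

\citet{huang} adopt the MCR as a surrogate for the risk of the total cost, and show that policy gradient can miss its optimum. Their analysis bounds the optimization error. It does not address the error of the surrogate itself. If the MCR were minimized exactly, how good would the policy be for the risk we started with? Could another surrogate do better?

In this paper, we answer these questions for all surrogates at once. Whatever its form, a time-consistent objective on the original state space yields a Markov policy that does not depend on where the episode starts. We therefore ask for the smallest $R$ such that every MDP has one Markov policy whose risk is within a factor $R$ of optimal from every state. For every law-invariant coherent risk $\rho$, we prove that this number is
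\[
\min\Big\{\sup_{Z\ge0}\frac{\rho(Z)}{\E Z},\ \sup_{Z\ge0}\frac{\|Z\|_\infty}{\rho(Z)}\Big\}
\]
(Theorem~\ref{thm:markov}). The two terms are the guarantees of risk-neutral and of worst-case planning. Thus nothing between these extremes ever has a better guarantee.

We next allow policies that remember the whole history, and ask that they stay within a constant factor of optimal at every step. Such policies always exist if and only if $\rho$ is within a constant factor of an $L^p$ norm, $1\le p\le\infty$ (Theorem~\ref{thm:lp}). Coherent risks therefore fall into three classes. Those equivalent to the mean or the maximum, such as CVaR, gain nothing from memory in this sense. Those equivalent to another $L^p$ norm, such as the mean upper semideviation of order two, have a finite ratio only with memory. All others, such as the entropic value-at-risk, have no finite ratio.

In the second part of the paper, we ask how much tuning a surrogate can help (Section~\ref{sec:tuning}). We find the best ratio for CVaR at every horizon, up to a constant factor, and show that a suitably calibrated MCR attains it. We also show that in discounted MDPs, tuning a stationary policy to the starting state saves at most a logarithmic factor.

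\section{Related Work}
The exact theory is well understood. \citet{kupper} show that law invariance and time consistency single out the entropic family, and among coherent risks only the mean and the maximum are compositions of one-step law-invariant risks \citep{shapiro}. In decision theory, exact dynamic consistency leads to expected utility \citep{hammond}. \citet{osogami} ask when an exactly optimal policy can be independent of the initial state. These results do not say whether the loss from inconsistency is small or large.

The closest work is by \citet{iancu}, who measure the multiplicative gap between a static risk and a nested one on nonnegative costs. They show that nesting need not give an upper bound, that the gap is NP-hard to compute on a given scenario tree, and that it has an analytical form for CVaR over two periods. We take the multiplicative viewpoint from them. A gap between two functionals gives an upper bound on the loss of a policy, but no lower bound. We bound the loss itself, for all policies and all law-invariant coherent risks.

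A separate line of work optimizes the static risk from one fixed start. This can be done by augmenting the state \citep{bauerle} or, for entropic value-at-risk, by tuning an entropic objective to the start \citep{hau}. One can also restore consistency by changing the risk used at later times \citep{pflug,shapiroli}. We keep the risk fixed. Algorithms for nested objectives \citep{tamar,huang,coache,luo} target policies to which our lower bounds apply.

Our proofs draw on several earlier ideas. Agents who revise their plans, or anticipate doing so, go back to \citet{strotz}. \citet{ebert} show that probability weighting can make a replanning agent gamble without end, and \citet{kleinberg} study worst-case cost ratios under present bias. Our hard instances are in the same spirit. The step from multiplicativity to an $L^p$ norm adapts the tensor power argument of \citet{aubrun}. Our replanning rule is a form of the doubling trick from online algorithms.

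\section{Preliminaries}\label{sec:prelim}
We consider bounded random costs on an atomless probability space. A real-valued functional $\rho$ is \emph{coherent} if it is monotone, convex, positively homogeneous, and satisfies $\rho(Z+c)=\rho(Z)+c$ for constants $c$. It is \emph{law invariant} if $\rho(Z)$ depends only on the law of $Z$. Throughout, $\rho$ has both properties. We use the following representation.

\begin{theorem}[\citealp{kusuoka,jouini}]\label{thm:kusuoka}
There is a set $\Psi$ of nondecreasing concave functions $\psi:[0,1]\to[0,1]$, with $\psi(0)=0$ and $\psi(1)=1$, such that for all bounded $Z\ge0$,
\[
\rho(Z)=\sup_{\psi\in\Psi}\int_0^\infty\psi\big(\Pp(Z>z)\big)\,dz .
\]
\end{theorem}

Let $g(q)=\sup_{\psi\in\Psi}\psi(q)$ be the risk of a Bernoulli cost with mean $q$. For $p\in[1,\infty]$, define
\[
a_p=\sup_Z\frac{\rho(Z)}{\|Z\|_p},\qquad b_p=\sup_Z\frac{\|Z\|_p}{\rho(Z)},\qquad \Delta_p=\max\{a_p,b_p\},
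\]
where $Z$ ranges over bounded, nonnegative, nonzero costs. If $\Delta_p$ is finite, then $g(q)$ has order $q^{1/p}$. So $\Delta_p$ is finite for at most one $p$. The next lemma is proved in Appendix~\ref{app:prelim}.

\begin{lemma}\label{lem:basic}
Let $Y,Z\ge0$ be bounded and let $\lambda,q\in(0,1]$.
\begin{enumerate}
\item[(a)] If $\Pp(Z>z)\ge\lambda\Pp(Y>z)$ for all $z\ge0$, then $\rho(Z)\ge\lambda\rho(Y)$.
\item[(b)] If $\Pp(Z>0)\le q$, then $\rho(Z)\ge (g(q)/q)\,\E Z$.
\item[(c)] $\E Z\le\rho(Z)\le\|Z\|_\infty$. Moreover, $\Delta_1=\lim_{q\downarrow0}g(q)/q$ and $\Delta_\infty=\lim_{q\downarrow0}1/g(q)$.
\end{enumerate}
\end{lemma}

\paragraph{Conditional Value-at-Risk (CVaR).}
For $\alpha\in(0,1]$,
\begin{equation}\label{eq:cvar}
\cvar_\alpha(Z)=\min_{b\in\mathbb R}\Big\{b+\tfrac1\alpha\E(Z-b)_+\Big\}=\max\big\{\E[\xi Z]:0\le\xi\le1/\alpha,\ \E\xi=1\big\}.
\end{equation}
Here $g(q)=\min\{q/\alpha,1\}$, so $\Delta_1=1/\alpha$.

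\section{Problem Setting}
Fix a discount factor $\gamma\in(0,1)$. An MDP has finitely many states, a finite set of actions at each state, a transition kernel $P$, and state costs $C(s)\in[0,1]$. It has \emph{horizon} $H$ if $C(s_t)=0$ for all $t>H$ along every feasible path $s_0,s_1,\dots$.

A policy may be randomized and may depend on all past states and actions. It is \emph{stationary} if it depends only on the current state. Let $Z_s^\pi=\sum_{t\ge0}\gamma^tC(s_t)$ be the cost of $\pi$ from $s_0=s$. We call $\rho(Z_s^\pi)$ the \emph{static risk}; \citet{huang} call it the dynamic coherent risk. Its optimal value over all policies is
\[
\rho_*(s)=\inf_\pi\rho(Z_s^\pi).
\]
For a history $h$, let $Z_h^\pi$ be the remaining cost given $h$, discounted to the end of $h$.

\begin{definition}[Price of Time Consistency]
A policy $\pi$ is \emph{$R$-consistent} if, from every starting state, every history $h$ of positive probability satisfies
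\[
\rho(Z_h^\pi)\le R\,\rho_*(s),\qquad\text{where $s$ is the last state of $h$.}
\]
Let $\Gamma(\rho)$ be the infimum of the $R$ for which every MDP has an $R$-consistent policy. Let $\GM(\rho)$ be the same infimum for stationary policies. The infimum of the empty set is $\infty$.
\end{definition}

Clearly $\Gamma\le\GM$. A stationary policy is $R$-consistent exactly when $\rho(Z_s^\pi)\le R\rho_*(s)$ for all $s$.

\subsection{Markov Coherent Risk and Other Surrogates}
Let $\rho'$ be a law-invariant coherent risk, possibly different from $\rho$. The optimal MCR value solves
\begin{equation}\label{eq:mcr}
V_*(s)=C(s)+\gamma\inf_{\pi(\cdot|s)}\rho'\big(V_*(s')\big),\qquad s'\sim\textstyle\sum_a\pi(a|s)P(\cdot|s,a).
\end{equation}
A stationary policy is \emph{MCR-optimal} if it attains the infimum at every state. The equation does not involve the starting state, so $\GM(\rho)$ is a lower bound on the worst-case approximation ratio of such policies. The same holds for any method that turns an MDP into a stationary policy without using the start. Examples are nested risks with state-dependent levels, recursive utilities, and re-solving the static problem at every step.

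\section{Approximate Time Consistency}\label{sec:main}
In this section, we characterize when $\Gamma$ is finite and compute $\GM$. We start with a stopping problem that underlies most of our lower bounds.

\subsection{Motivating Example}
Let $X\ge0$ take finitely many values. In the \emph{rollover problem} $\G_n(X)$, the agent starts with a debt of $1$. To \emph{roll} is to multiply the debt by an independent copy of $X$. The agent must roll at time $0$. At times $1,\dots,n-1$ it may roll again or \emph{lock} the debt for good. The debt is paid at time $n$.

After scaling costs into $[0,1]$, this is an MDP of horizon $n$. Its state records the time, the debt, and whether the debt is locked. From a given state, the remaining cost is a fixed multiple of the final debt, so we may compute ratios in terms of the final debt.

Take $\rho=\cvar_\alpha$ and $\lambda<1$. Let $X=\lambda/\alpha$ with probability $\alpha$, and $X=0$ otherwise. A deterministic policy is described by the time $j\le n$ until which it rolls a positive debt. If $j\ge2$, then at time $j-1$, with debt $x$, it has risk $\lambda x/\alpha$, although locking has risk $x$. If $j=1$, it has risk $x$ at time $1$, although rolling to the end has risk $\lambda^{n-1}x/\alpha$. For large $n$, every such policy therefore loses a factor $\lambda/\alpha$ somewhere. As $\lambda\to1$, this matches the guarantee $1/\alpha$ of the risk-neutral policy.

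\subsection{History-Dependent Policies}
The same problem constrains a general risk functional. If one roll looks very bad, a consistent agent never chooses to roll, so many rolls cannot be very good. If one roll looks very good, the agent never stops, so many rolls cannot be very bad.

\begin{lemma}[Approximate Multiplicativity]\label{lem:mult}
Suppose that every MDP of horizon $n$ has an $R$-consistent policy. Let $X_1,\dots,X_n$ be independent copies of a finitely valued $X\ge0$. Then
\[
\frac{\rho(X)}{4R}\le\rho(X_1\cdots X_n)^{1/n}\le4R\,\rho(X).
\]
If the policies can be taken deterministic, $4R$ can be replaced by $R$.
\end{lemma}

The $L^p$ norms are exactly multiplicative. Our first main result shows that, up to equivalence, they account for every risk with a finite price.

\begin{theorem}\label{thm:lp}
$\Gamma(\rho)$ is finite if and only if $\Delta_p$ is finite for some $p\in[1,\infty]$. For this $p$,
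\[
\tfrac14\Delta_p\le\Gamma(\rho)\le4a_pb_p\le4\Delta_p^2 .
\]
If $p=1$ or $p=\infty$, then $\Gamma(\rho)=\Delta_p$.
\end{theorem}

\begin{proof}[Proof Sketch]
For Bernoulli $X$, Lemma~\ref{lem:mult} forces $g(q)=q^{1/p+o(1)}$ for some $p$. A product of $n$ copies of a general $X$ takes only polynomially many values, so $g$ determines its risk on the exponential scale. It follows that $\rho(X_1\cdots X_n)^{1/n}\to\|X\|_p$, and the lemma gives $\Delta_p\le4\Gamma$.

For the converse, the agent follows an $L^p$-optimal plan and replans only when this more than halves the norm of the remaining cost. The effects of successive replannings form a geometric series. The exact values for $p=1$ and $p=\infty$ come from a finer analysis of the rollover problem. The full proof is in Appendix~\ref{app:lp}.
\end{proof}

\subsection{Markov Policies}
The replanning policy must remember its current plan. For $1<p<\infty$, no stationary policy can take its place.

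\begin{proposition}\label{prop:nomarkov}
Let $1<p<\infty$ and $1\le\Lambda<\infty$. There is an MDP in which every stationary policy $\sigma$ has a state $s$ with
\[
\E(Z_s^\sigma)^p>\Lambda\inf_\pi\E(Z_s^\pi)^p .
\]
\end{proposition}

\begin{proof}[Proof Sketch]
Otherwise, compactness gives one policy that works in all finite decision trees at once. We study the convex set of moments of the cost it incurs and of a cost it could have incurred. Offering a choice between two trees shows that the support functions of slices of this set cannot cross at a nonzero angle.

Now add a small sure cost $c$ in front of a tree. This raises the mean incurred cost by $c$. It raises the $p$th moment of an alternative concentrated on a rare event by only $c^p$. The mismatch forces a crossing. The full proof is in Appendix~\ref{app:nomarkov}.
\end{proof}

This yields our second main result.

\begin{theorem}\label{thm:markov}
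For every law-invariant coherent risk $\rho$,
\[
\GM(\rho)=\min\{\Delta_1,\Delta_\infty\}.
\]
When the minimum is finite, it is attained by minimizing the expected cost or the worst-case cost, respectively.
\end{theorem}

In particular, $\GM(\rho)=1$ only for the mean and the maximum, in agreement with the exact theory. Table~\ref{tab} lists the prices of common risks, which are computed in Appendix~\ref{app:markov}.

\begin{table}[ht]
\centering
\begin{tabular}{llcc}
\toprule
Risk & Parameters & $\Gamma$ & $\GM$\\
\midrule
$\cvar_\alpha$ & $0<\alpha\le1$ & $1/\alpha$ & $1/\alpha$\\
$(1-c)\E+c\,\cvar_\alpha$ & $0\le c\le1$ & $1-c+c/\alpha$ & $1-c+c/\alpha$\\
$(1-c)\E+c\,\mathrm{ess\,sup}$ & $0<c\le1$ & $1/c$ & $1/c$\\
$\E Z+c\|(Z-\E Z)_+\|_p$ & $0<c\le1$, $1<p<\infty$ & $\le4(1+c)/c$ & $\infty$\\
$\int_0^\infty\Pp(Z>z)^\theta dz$ & $0<\theta<1$ & $\infty$ & $\infty$\\
Entropic value-at-risk & $0<\alpha<1$ & $\infty$ & $\infty$\\
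\bottomrule
\end{tabular}
\caption{The price of time consistency with memory ($\Gamma$) and without it ($\GM$).}\label{tab}
\end{table}

\begin{remark}
If $\Delta_1(\rho)<\infty$, the expectation is the only fixed one-step risk whose MCR has a finite ratio. Indeed, any other $\rho'$ gives a fair coin a risk $r>1/2$, since a concave $\psi$ with $\psi(1/2)=1/2$ is the identity. Let one action lead to $n$ successive coin tosses, with cost $1$ if all are heads. Let the other lead to a sure cost $r^n/2$, paid at the same time. The MCR-optimal policy takes the sure cost and loses a factor of at least $(2r)^n/(2\Delta_1)$.
\end{remark}

\section{Tuning the Surrogate}\label{sec:tuning}
The lower bounds above use long horizons, and require one policy to serve all states. We now relax each condition in turn. Proofs are in Appendix~\ref{app:tuning}.

\subsection{Tuning to the Horizon}
\begin{theorem}\label{thm:horizon}
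Let $\rho=\cvar_\alpha$, $H\ge1$ and $\beta=\alpha^{1/H}$.
\begin{enumerate}
\item[(a)] In every MDP of horizon $H$, an MCR-optimal policy for $\rho'=\cvar_\beta$ is $(\beta/\alpha+1-\beta)$-consistent. It can be taken deterministic.
\item[(b)] If every MDP of horizon $H$ has an $R$-consistent policy, then $R\ge\beta/(4\alpha)$. If the policies can be taken deterministic, then $R\ge\beta/\alpha$.
\end{enumerate}
\end{theorem}

Part (a) follows the approach of \citet{iancu}, comparing the nested and static values. Part (b) shows that the resulting ratio is within an additive $1$ of the best possible for deterministic policies, even those with memory. The advantage over risk neutrality becomes a constant factor once $H$ exceeds $\log(1/\alpha)$. For $\alpha=0.05$ and $H=100$, no deterministic policy can guarantee a ratio below $19.4$, while the risk-neutral policy guarantees $20$.

\subsection{Tuning to the Starting State}
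One might choose the one-step risk, or any other feature of the algorithm, after seeing the MDP and its starting state. As long as the output is stationary, as in \citet{huang}, this helps little.

\begin{theorem}\label{thm:start}
Suppose that $M=\Delta_1(\rho)$ is finite. There are an MDP and a state $s_0$ with $\rho_*(s_0)>0$ such that every stationary policy $\pi$ satisfies
\[
\rho(Z_{s_0}^\pi)\ge\frac{M}{40\log_2(2M)}\,\rho_*(s_0).
\]
\end{theorem}

The proof uses discounting. Delays of different lengths bring all stages of a rollover problem to the same scale, and a stationary policy cannot tell which delay it has passed through.

\section{Discussion}
We determined the best guarantee that a time-consistent surrogate can give for a law-invariant coherent risk, and identified the risks for which approximate time consistency is possible at all. For CVaR, removing the optimization error studied by \citet{huang} would not give a better worst-case guarantee than risk-neutral planning on long horizons. This does not count against the MCR as a model of preferences in its own right. It limits what the MCR can promise as a stand-in for the static risk.

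Our bounds are multiplicative and worst case, and the hard instances have costs on many scales. Better guarantees may hold when the range of costs is restricted. Three quantitative questions remain open: the exact value of $\Gamma$ for $1<p<\infty$, the rate at which the loss in Proposition~\ref{prop:nomarkov} grows with the horizon, and whether the logarithm in Theorem~\ref{thm:start} is necessary.

\newpage
\appendix
\begin{center}{\huge Appendix}\end{center}

\section{Proofs for Section~\ref{sec:prelim}}\label{app:prelim}
\begin{proof}[Proof of Lemma~\ref{lem:basic}]
Each $\psi\in\Psi$ satisfies $\psi(\lambda u)\ge\lambda\psi(u)$ by concavity. This gives (a). It also gives $\psi(u)\ge u\psi(q)/q$ for $u\le q$, and hence (b).

The first claim of (c) follows from (b) with $q=1$ and from monotonicity. Since $g$ is nondecreasing and $g(q)/q$ is nonincreasing, both limits exist in $[1,\infty]$. We have
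\[
\rho(Z)\le\int_0^\infty g\big(\Pp(Z>z)\big)\,dz\le\Big(\lim_{q\downarrow0}\frac{g(q)}q\Big)\E Z
\]
for nonzero $Z$. We also have $\rho(Z)\ge z\,g(\Pp(Z>z))\ge z\,g(0+)$ for $0\le z<\|Z\|_\infty$. Bernoulli costs with $q\downarrow0$ show that both constants are sharp.
\end{proof}

\section{Proofs for Section~\ref{sec:main}}
Given a policy in $\G_n(X)$, call a history \emph{live} if it begins at the initial state, has positive probability, and ends at a time $i\in\{1,\dots,n\}$ with an unlocked debt $x>0$. By convention, the probability of locking at time $n$ is $1$. We write $Z$ for the final debt and $Y_n=X_1\cdots X_n$.

At a live history the optimal risk is at most $x$. If $i<n$, it is also at most $x\rho(X)$. At the initial state it is at most $\min\{\rho(X),\rho(Y_n)\}$.

\subsection{Proof of Lemma~\ref{lem:mult}}
We may assume $X\ne0$. In each case below, fix an $R$-consistent policy in $\G_n(X)$.

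\paragraph{Lower bound.}
Suppose that $\rho(X)>4R$. We claim that the policy locks with probability at least $1/2$ at every live history. This holds at time $n$. Suppose that it holds at time $i+1$ but fails at a live history at time $i$ with debt $x$. The policy then rolls with probability above $1/2$, and every resulting history with positive debt is live. So $\Pp(Z>z)\ge\frac14\Pp(xX>z)$ for all $z\ge0$. Lemma~\ref{lem:basic}(a) gives $\rho(Z)>Rx$, a contradiction.

From the initial state, the claim gives $\rho(Z)\ge\rho(X)/2>2R$. Consistency gives $\rho(Z)\le R\rho(Y_n)$, so $\rho(Y_n)>1$. For general $X$, apply this to $tX$ and let $t\downarrow4R/\rho(X)$. We obtain $(4R/\rho(X))^n\rho(Y_n)\ge1$.

\paragraph{Upper bound.}
Suppose that $\rho(X)<1/(2R)$. At a live history with $i<n$, locking with probability at least $1/2$ would give $\rho(Z)\ge x/2>Rx\rho(X)$. So the policy always rolls with probability above $1/2$. From the initial state, $\Pp(Z>z)\ge2^{-n}\Pp(Y_n>z)$ for all $z\ge0$. Hence
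\[
2^{-n}\rho(Y_n)\le\rho(Z)\le R\rho(X)<1 .
\]
For general $X$, apply this to $tX$ and let $t\uparrow1/(2R\rho(X))$. We obtain $\rho(Y_n)\le(4R\rho(X))^n$.

\paragraph{Deterministic policies.}
If $\rho(X)>R$, the same induction shows that the policy locks at time $1$. Then $\rho(X)\le R\rho(Y_n)$, so $\rho(Y_n)>1$. If $\rho(X)<1/R$, the policy always rolls a positive debt, so $\rho(Y_n)\le R\rho(X)<1$. Rescaling $X$ finishes the proof.\qed

\subsection{Proof of Theorem~\ref{thm:lp}}\label{app:lp}
\paragraph{Step 1: a finite price forces an $L^p$ norm.}
Let $\Gamma(\rho)<R<\infty$. For $q\in(0,1)$, put $e(q)=\log g(q)/\log q$, which lies in $[0,1]$. Lemma~\ref{lem:mult} for Bernoulli $X$ gives
\[
|e(q^n)-e(q)|\le\frac{\log(4R)}{\log(1/q)}\qquad\text{for all }n\ge1 .
\]
If $q^{n+1}\le r\le q^n$, monotonicity of $g$ gives $\frac n{n+1}e(q^n)\le e(r)\le\frac{n+1}ne(q^{n+1})$. Thus the upper and lower limits of $e(r)$ as $r\downarrow0$ are both within $\log(4R)/\log(1/q)$ of $e(q)$. Since $q$ is arbitrary, they have a common value $\theta\in[0,1]$. Set $p=1/\theta$. For each $\epsilon>0$ there is then a constant $c$ such that
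\begin{equation}\label{eq:g}
c^{-1}q^\epsilon\le g(q)/q^\theta\le c\,q^{-\epsilon}\qquad\text{for all }q\in(0,1].
\end{equation}

Let $X\ge0$ be nonzero and take $k$ values, each with probability at least $q_0>0$. Then $Y_n$ takes at most $N=(n+1)^k$ values $y$, each with probability $q_y\ge q_0^n$. Monotonicity and subadditivity give
\[
\max_yy\,g(q_y)\le\rho(Y_n)\le N\max_yy\,g(q_y),\qquad
\max_yy\,q_y^\theta\le\|Y_n\|_p\le N\max_yy\,q_y^\theta .
\]
Since $\|Y_n\|_p=\|X\|_p^n$, it follows from \eqref{eq:g} that
\[
\big|\log\rho(Y_n)-n\log\|X\|_p\big|\le\log(cN)+\epsilon n\log(1/q_0).
\]
Dividing by $n$, and letting $n\to\infty$ and then $\epsilon\to0$, shows that $\rho(Y_n)^{1/n}\to\|X\|_p$. By Lemma~\ref{lem:mult}, $\rho(X)$ and $\|X\|_p$ are within a factor $4R$ of each other. Both are continuous in the supremum norm, so this extends to all bounded $X\ge0$. Hence $\Delta_p\le4\Gamma(\rho)$.

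\paragraph{Step 2: upper bounds for $p=1$ and $p=\infty$.}
Some stationary policy $\pi_1$ minimizes the expected cost from every state. For all $s$ and $\pi$,
\[
\rho(Z_s^{\pi_1})\le\Delta_1\E Z_s^{\pi_1}\le\Delta_1\E Z_s^\pi\le\Delta_1\rho(Z_s^\pi).
\]
Next, let $\pi_\infty$ be greedy for the equation $W(s)=C(s)+\gamma\min_a\max_{s':P(s'|s,a)>0}W(s')$. Its cost is at most $W(s)$ almost surely. Under any policy, for each $n$, there is positive probability that the first $n$ successors all attain the inner maximum. Thus $\|Z_s^\pi\|_\infty\ge W(s)$, and
\[
\rho(Z_s^{\pi_\infty})\le W(s)\le\|Z_s^\pi\|_\infty\le\Delta_\infty\rho(Z_s^\pi).
\]
Therefore $\Gamma\le\GM\le\min\{\Delta_1,\Delta_\infty\}$.

\paragraph{Step 3: the upper bound for $1<p<\infty$.}
Let $v(s)=\min_\pi\|Z_s^\pi\|_p$, with minimizer $\pi^s$. The minimum exists because the policies form a compact product of simplices, on which $\E(Z_s^\pi)^p$ is continuous by discounting.

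The agent starts with the plan $\pi^{s_0}$. Before acting at time $t$, it computes the conditional $L^p$ norm of the remaining cost under its current plan. If this exceeds $2v(s_t)$, it switches to the plan $\pi^{s_t}$. After this check, the planned remaining cost has norm $w\le2v(s_t)$.

We claim that from any such position, an agent allowed at most $k$ further switches has a remaining cost of norm at most $2w$. This is clear for $k=0$. For $k\ge1$, let $T\ge1$ be the number of steps until the next switch, and let $B$ be the discounted cost paid before it. The planned cost is $B+\gamma^TZ$ and the actual cost is $B+\gamma^TZ'$, where both second terms vanish if $T=\infty$. The induction hypothesis and the switching rule give
\[
\E\big[(Z')^p\mid\mathcal F_T\big]\le(2v(s_T))^p\le\E\big[Z^p\mid\mathcal F_T\big]\qquad\text{on }\{T<\infty\},
\]
where $\mathcal F_T$ is the history up to the switch. As costs are nonnegative,
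\[
\|B+\gamma^TZ'\|_p\le\|B\|_p+\|\gamma^TZ\|_p\le2w .
\]
This proves the claim.

The agent with $k$ switches agrees with the unrestricted agent for $k$ steps. Letting $k\to\infty$, the unrestricted agent has $\|Z_h\|_p\le4v(s)$ after each history $h$ ending in $s$. Hence $\rho(Z_h)\le4a_pv(s)\le4a_pb_p\,\rho_*(s)$.

\paragraph{Step 4: the exact value for $p=1$.}
Let $R<\Delta_1<\infty$. By Lemma~\ref{lem:basic}(c), there is $\delta\in(0,1/2)$ with
\begin{equation}\label{eq:delta}
(1-\delta)^2\,\frac{g(2\delta)}{2\delta}>R .
\end{equation}
Put $\lambda=1-\delta^2$. Let $X=\lambda/\delta$ with probability $\delta$, and $X=0$ otherwise. Suppose that $\G_n(X)$ has an $R$-consistent policy.

There is at most one live history at each time $i$. Let $\ell_i$ be its locking probability, and let $j$ be the first time with $\ell_j=1$. For $1\le i\le j$, let $m_i$ be the expected final debt divided by the current debt. Then
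\[
m_j=1,\qquad m_i=\ell_i+(1-\ell_i)\lambda m_{i+1}\quad(i<j).
\]

We show by backward induction that $m_i\ge1-\delta$. If $m_{i+1}\ge1-\delta$, then $m_i\ge\lambda(1-\delta)\ge(1-\delta)^2$. If $\ell_i\le\delta$, the final debt is positive with probability at most $2\delta$. Lemma~\ref{lem:basic}(b) and \eqref{eq:delta} then give $\rho(Z)>Rx$, a contradiction. So $\ell_i>\delta$, and
\[
m_i\ge\delta+(1-\delta^2)(1-\delta)^2\ge1-\delta .
\]

At time $1$, with debt $x$, the policy therefore has risk at least $x/2$. Rolling to the end has risk at most $\Delta_1\lambda^{n-1}x$. For large $n$ this contradicts consistency. Hence $\Gamma\ge\Delta_1$.

\paragraph{Step 5: the exact value for $p=\infty$.}
Let $R<\Delta_\infty<\infty$. Choose $q\in(0,1)$ and $\lambda>1$ with $R\lambda g(q)<1$. Let $X=\lambda$ with probability $q$, and $X=0$ otherwise. Given an $R$-consistent policy in $\G_n(X)$, define $j$ as in Step 4.

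If $j<n$, the policy has risk $x$ at time $j$, while one more roll has risk $\lambda g(q)x<x/R$. So $j=n$. From time $1$, with debt $x$, the final debt then equals $\lambda^{n-1}x$ with positive probability. Its risk is at least $\lambda^{n-1}x/\Delta_\infty$, which exceeds $Rx$ for large $n$. Hence $\Gamma\ge\Delta_\infty$.\qed

\subsection{Proof of Proposition~\ref{prop:nomarkov}}\label{app:nomarkov}
Suppose, for a contradiction, that every MDP has a stationary policy $\sigma$ with
\begin{equation}\label{eq:good}
\E(Z_s^\sigma)^p\le\Lambda\inf_\pi\E(Z_s^\pi)^p\qquad\text{for all }s.
\end{equation}

\paragraph{Step 1: a universal policy.}
We build an infinite, undiscounted MDP on $\U=\bigcup_n\U_n$. The set $\U_0$ holds one absorbing state of cost $0$. The states in $\U_{n+1}$ are all triples $(c,\mu_1,\mu_2)$, where $c\ge0$ and $\mu_1,\mu_2$ are finitely supported laws on $\U_n$. Such a state has cost $c$, and action $i$ draws the next state from $\mu_i$.

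A finite set of states has finitely many descendants. On these states, multiply the costs in $\U_n$ by $\epsilon\gamma^n$, with $\epsilon$ small. This gives an MDP in our sense, in which the discounted cost from a state of $\U_n$ is $\epsilon\gamma^n$ times the original total cost. So any finitely many of the conditions \eqref{eq:good} on $\U$ can be met together.

Stationary policies on $\U$ form the compact space $[0,1]^\U$. Each condition is closed, since its left side is a polynomial in finitely many coordinates. Hence one policy $\sigma$ satisfies \eqref{eq:good} on all of $\U$.

\paragraph{Step 2: the set of moments.}
Let $\K\subset\mathbb R^4$ be the closure of the set of vectors
\[
(m,k,w,t)=\big(\E Z_s^\sigma,\ \E(Z_s^\sigma)^p,\ \E Z_s^\pi,\ \E(Z_s^\pi)^p\big),
\]
over all states $s\in\U$ and all policies $\pi$. Its points satisfy
\begin{equation}\label{eq:bounds}
k\le\Lambda t,\qquad m\le k^{1/p},\qquad w\le t^{1/p},
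\end{equation}
and it contains $(c,c^p,c,c^p)$ for all $c\ge0$. We need three further properties.
\begin{enumerate}
\item[(K1)] $\K$ is convex.
\item[(K2)] If $(m_i,k_i,w_i,t_i)\in\K$ for $i=1,2$, then some convex combination $(m,k)$ of the pairs $(m_i,k_i)$ satisfies $(m,k,w_i,t_i)\in\K$ for both $i$.
\item[(K3)] If $(m,k,0,t)\in\K$ and $c>0$, then $(m+c,k',c,t+c^p)\in\K$ for some $k'\ge k$.
\end{enumerate}

For (K1) and (K2), it suffices to treat vectors that come from pairs $(s_1,\pi_1)$ and $(s_2,\pi_2)$, and then pass to subsequential limits. Replacing $s$ by $(0,\delta_s,\delta_s)$ changes no cost law, so we may assume that $s_1$ and $s_2$ lie in the same $\U_n$.

For (K1), use the state $(0,\mu,\mu)$ with $\mu=\lambda\delta_{s_1}+(1-\lambda)\delta_{s_2}$. If $s_1=s_2$, the comparison policy uses its first action as a coin to select $\pi_1$ or $\pi_2$. For (K2), use the state $(0,\delta_{s_1},\delta_{s_2})$. There $\sigma$ incurs a mixture of its two cost laws, while both comparison laws remain available.

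For (K3), use the states $(c,\delta_s,\delta_s)$. For every $\epsilon>0$ there is $L$ such that
\[
0\le(c+z)^p-c^p-z^p\le\epsilon z^p+Lz\qquad\text{for all }z\ge0 .
\]
So $\E Z\to0$ and $\E Z^p\to t$ imply $\E(c+Z)^p\to c^p+t$. The second coordinate does not decrease and stays bounded by \eqref{eq:bounds}, so a subsequence has the required limit.

\paragraph{Step 3: normalization.}
Let $\bar k(t)$ be the largest $k$ among points of $\K$ with last coordinate $t$. It is concave, and $t\le\bar k(t)\le\Lambda t$. Thus $\bar k(t)/t$ decreases to some $\kappa\in[1,\Lambda]$ as $t\to\infty$.

Take a maximizer for $\bar k(T)$ and mix it with the origin, giving it weight $t/T$. By \eqref{eq:bounds}, and since $p>1$, the mixture tends to $(0,\kappa t,0,t)$ as $T\to\infty$. So the closed convex set $\K$ contains this ray, and therefore
\begin{equation}\label{eq:ray}
\K+(0,\kappa t,0,t)\subset\K\qquad\text{for all }t\ge0 .
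\end{equation}

Fix $c\in(0,1)$ with $3c^p<c/(2\Lambda)$. Multiplying all costs by $r>0$ is a bijection of $\U$. It carries $\sigma$ to another policy satisfying \eqref{eq:good}, with the same $\kappa$ and with $\bar k(t)$ replaced by $r^p\bar k(t/r^p)$. Taking $r$ small, we may assume that
\begin{equation}\label{eq:norm}
\bar k(t)\le(\kappa+c^p)\,t\qquad\text{for all }t\ge1 .
\end{equation}

\paragraph{Step 4: two families of support functions.}
For $u\in[0,1]$ and $t\ge0$, define
\[
f_t(u)=\max\{k+um:(m,k,0,t)\in\K\},\qquad
F(u)=\max\{k+um:(m,k,c,1+c^p)\in\K\}.
\]
These slices of $\K$ are compact by \eqref{eq:bounds}, and nonempty by \eqref{eq:ray} and (K3). Both functions are convex and nondecreasing in $u$. The function $t\mapsto f_t(u)$ is concave and vanishes at $0$. By \eqref{eq:ray} and (K3),
\begin{equation}\label{eq:growth}
f_{t'}(u)-f_t(u)\ge\kappa(t'-t)\ge t'-t\quad(t'\ge t),\qquad\quad F(u)\ge f_1(u)+uc .
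\end{equation}
Hence there is a unique $\tau(u)\ge1$ with $f_{\tau(u)}(u)=F(u)$, and $\tau(u)\le F(1)$.

At $u=0$, \eqref{eq:norm} gives
\[
\kappa\,\tau(0)\le F(0)\le(\kappa+c^p)(1+c^p)\le\kappa(1+3c^p).
\]
At $u=1$, \eqref{eq:growth} and concavity in $t$ give $f_1(1)+c\le F(1)\le\tau(1)f_1(1)$. Also $f_1(1)\le2\Lambda$ by \eqref{eq:bounds}. Therefore
\begin{equation}\label{eq:tau}
\tau(1)\ge1+\frac c{2\Lambda}>1+3c^p\ge\tau(0).
\end{equation}

\paragraph{Step 5: $\tau$ is constant.}
By \eqref{eq:growth}, the differences $\tau(u')-\tau(u)$ and $F(u')-f_{\tau(u)}(u')$ have the same sign, and
\begin{equation}\label{eq:lip}
|\tau(u')-\tau(u)|\le|F(u')-f_{\tau(u)}(u')| .
\end{equation}
The right side vanishes at $u'=u$. By \eqref{eq:bounds}, $F$ and the functions $f_t$ with $t\le F(1)$ are uniformly Lipschitz. So $\tau$ is Lipschitz.

Next, $\min\{F,f_t\}$ is convex for every $t$. To see this, fix $u$ and apply (K2) to maximizers for $F(u)$ and $f_t(u)$. This gives a point $(m,k)$ in both slices with $k+um\ge\min\{F(u),f_t(u)\}$. So $\min\{F(u),f_t(u)\}$ equals the maximum of $k+um$ over the intersection of the two slices, which is convex in $u$.

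Let $u\in(0,1)$ be a point where $F$ and $\tau$ are differentiable, and put $t=\tau(u)$. The convex function $\min\{F,f_t\}$ lies below $F$ and touches it at $u$. Each of its subgradients at $u$ is thus a subgradient of $F$, and equals $F'(u)$. Consequently,
\[
f_t(u')\ge F(u)+F'(u)(u'-u)=F(u')-o(|u'-u|).
\]
By \eqref{eq:lip} and the agreement of signs, $(\tau(u')-\tau(u))_+=o(|u'-u|)$ on both sides of $u$. So $\tau'(u)=0$. This holds for almost every $u$, and $\tau$ is Lipschitz, so $\tau$ is constant. This contradicts \eqref{eq:tau}.\qed

\subsection{Proof of Theorem~\ref{thm:markov}}\label{app:markov}
The upper bound is Step 2 of Appendix~\ref{app:lp}. For the lower bound, suppose that $\GM(\rho)<R<\infty$. By Theorem~\ref{thm:lp}, some $\Delta_p$ is finite. If $1<p<\infty$, an $R$-consistent stationary policy satisfies \eqref{eq:good} with $\Lambda=(Ra_pb_p)^p$, contradicting Proposition~\ref{prop:nomarkov}. So $p\in\{1,\infty\}$, and Theorem~\ref{thm:lp} gives $\GM\ge\Gamma=\Delta_p$.\qed

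\paragraph{The entries of Table~\ref{tab}.}
The first three rows follow from Lemma~\ref{lem:basic}(c). In the fourth row, $c\|Z\|_p\le\rho(Z)\le(1+c)\|Z\|_p$ for $Z\ge0$.

In the fifth row, $g(q)=q^\theta$, so only $p=1/\theta$ is possible. Take $Z\in[1,T]$ with $\Pp(Z>z)=z^{-p}$ on $[1,T)$. Then $\rho(Z)=1+\log T$ and $\|Z\|_p=(1+p\log T)^{1/p}$, so $\Delta_p=\infty$.

The entropic value-at-risk is $\sup\{\E_QZ:\mathrm{KL}(Q\|\Pp)\le\log(1/\alpha)\}$. It has $g(q)\sim\log(1/\alpha)/\log(1/q)$, so $g(q^2)^{1/2}/g(q)\to\infty$. By Lemma~\ref{lem:mult}, its price is already infinite at horizon $2$.

\section{Proofs for Section~\ref{sec:tuning}}\label{app:tuning}
\subsection{Proof of Theorem~\ref{thm:horizon}}
For (b), apply Lemma~\ref{lem:mult} with $n=H$ to a Bernoulli $X$ of mean $\alpha$. Then $\rho(X)=1$ and $\rho(Y_H)^{1/H}=\alpha^{1-1/H}=\alpha/\beta$.

For (a), the first formula in \eqref{eq:cvar} shows that CVaR is concave in the law. So a deterministic action attains the infimum in \eqref{eq:mcr}. Fix a starting state $s$, let $\mathcal F_t$ be the history up to $s_t$, and put
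\[
N_t=\sum_{i<t}\gamma^iC(s_i)+\gamma^tV_*(s_t).
\]
Then $N_0=V_*(s)$, and $N_H$ is the total cost $Z$. Every policy satisfies $N_t\le\cvar_\beta(N_{t+1}\mid\mathcal F_t)$, with equality for an MCR-optimal policy.

Under any policy, \eqref{eq:cvar} provides $\mathcal F_{t+1}$-measurable weights $0\le\xi_{t+1}\le1/\beta$ with $\E[\xi_{t+1}\mid\mathcal F_t]=1$ and $N_t\le\E[\xi_{t+1}N_{t+1}\mid\mathcal F_t]$. Their product has mean $1$ and is at most $1/\alpha$. Hence $V_*(s)\le\E[\xi_1\cdots\xi_HZ]\le\cvar_\alpha(Z)$, and so $V_*(s)\le\rho_*(s)$.

Now follow an MCR-optimal policy. Let $b=(1-\beta)N_0$ and $\phi(x)=\max\{\beta x,\,x-b\}$. We claim that $\phi(N_t)$ is a supermartingale. Condition on $\mathcal F_t$, and let $E=\{(1-\beta)N_{t+1}>b\}$ have probability $r$. The weight $\zeta=\beta+(1-\beta)\mathbf 1_E$ is at most $1$ and has mean $\beta+(1-\beta)r\ge\beta$. So $\zeta/\E\zeta$ is feasible in \eqref{eq:cvar} at level $\beta$, and
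\[
\E\phi(N_{t+1})=\E[\zeta N_{t+1}]-br\le\big(\beta+(1-\beta)r\big)N_t-br=(1-r)\beta N_t+r(N_t-b)\le\phi(N_t).
\]
Since $Z\ge0$, it follows that $\E(Z-b)_+\le\E\phi(Z)\le\phi(N_0)=\beta N_0$. By \eqref{eq:cvar},
\[
\cvar_\alpha(Z)\le(1-\beta+\beta/\alpha)V_*(s)\le(1-\beta+\beta/\alpha)\rho_*(s).
\]
This proves (a).\qed

\subsection{Proof of Theorem~\ref{thm:start}}
Let $n=1+\lceil2\log_2M\rceil\le2\log_2(2M)$. For an integer $k$, put $q=\gamma^k/2$ and $\eta=M\gamma^k$. By Lemma~\ref{lem:basic}(c), we can fix $k$ so large that $(1-\eta)g(q)/q\ge0.8M$.

\paragraph{The MDP.}
Take $\G_n(X)$, where $X=\gamma^{-k}$ with probability $q$ and $X=0$ otherwise. Then $\E X=1/2$. Scale its costs into $[0,1]$ by a factor $\epsilon$. Let $s^i$ be its unlocked state with positive debt at stage $i$. Locking at $s^i$ has discounted cost $x_i=\epsilon\gamma^{n-(k+1)i}$, measured from $s^i$.

Add a starting state $s_0$ of cost $0$. For each $i\in\{1,\dots,n\}$, with probability $(1-\eta)/n$, the agent enters a cost-free corridor and reaches $s^i$ at time $(k+1)i$. Locking on arrival then costs $d=\epsilon\gamma^n$, measured from $s_0$, for every $i$. With the remaining probability $\eta$, the agent moves directly to $s^1$. Note that $\eta\gamma x_1=Md$. Every policy has expected cost at least $(1-\eta)d/n$, from corridor $n$, so $\rho_*(s_0)>0$.

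\paragraph{The optimal risk.}
Consider the policy that locks on leaving a corridor and always rolls on the direct route. The corridors contribute a cost of at most $d$. The direct route contributes a cost of mean $Md\,2^{1-n}$. By subadditivity,
\[
\rho_*(s_0)\le d+M^2d\,2^{1-n}\le2d .
\]

\paragraph{Stationary policies.}
Let $\pi$ lock at $s^i$ with probability $\ell_i$, and write $Z=Z_{s_0}^\pi$. The ratios $m_i=\E Z_{s^i}^\pi/x_i$ satisfy $m_n=1$ and $m_i=\ell_i+(1-\ell_i)m_{i+1}/2$.

If $m_1\ge1/2$, the direct route gives $\rho(Z)\ge\E Z\ge Md/2$.

Otherwise, there is $i<n$ with $m_i<1/2\le m_{i+1}$, and then $\ell_i<1/2$. Let $E$ be the event that the agent takes corridor $i$, rolls at $s^i$, and reaches $s^{i+1}$. Then $\Pp(E)\le q$ and
\[
\E[Z\mathbf 1_E]=\frac{1-\eta}n\,(1-\ell_i)\,\frac{m_{i+1}}2\,d\ge\frac{(1-\eta)d}{8n}.
\]
Lemma~\ref{lem:basic}(b) gives $\rho(Z)\ge\rho(Z\mathbf 1_E)\ge Md/(10n)$.

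In both cases, $\rho(Z)/\rho_*(s_0)\ge M/(20n)\ge M/(40\log_2(2M))$.\qed

\end{document}
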